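# Logistic Regression with Private Labels and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of label distributions from noisy labels when the noisy kernel is not known exactly. With a known randomized response kernel, Wu, Wang, Grama and Szpankowski (2023) obtain KL-risk $\tilde O(\sqrt T)$ for finite and logistic classes, and logarithmic risk when the probabilities stay away from zero. We determine how far these guarantees survive for $M$-label logistic regression with bounded weights, fixed dimension and no intercept.

If only the noise level is unknown, the minimax exponent depends on the *parity* of $M$. For odd $M$, the risk over sign-symmetric features is $\tilde\Theta(\sqrt T)$. For even $M$, it is $\Theta(T)$ over sign-symmetric features and $\tilde\Theta(T^{2/3})$ over features with symmetric unimodal densities.

If the whole kernel is unknown within a small fixed neighborhood, every nonzero i.i.d. feature law forces risk $\Omega(T^{1-1/(M+1)})$. Over symmetric unimodal features, this is tight up to logarithms for rank-one models with separated label scores, and the full logistic class has risk $\tilde O(T^{1-1/(2M-1)})$.

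## 1. Introduction

Suppose that a survey asks a sensitive question with $M$ possible answers, and that respondents randomize their answers before reporting them. An analyst wants to learn how the distribution of the true answer depends on public features. The analyst knows the intended randomization, but some respondents may skip it, and others may choose a privacy level that they do not disclose. The kernel that actually produced the data is then known only approximately.

Wu et al. (2023) formulated this learning problem for a known kernel. In each of $T$ rounds, a predictor sees a feature $\mathbf x_t$, estimates the label distribution $p(\mathbf x_t)$, and receives a noisy label. It pays the KL-divergence from the noiseless distribution. They proved risk $\tilde O(\sqrt{T\log|\mathcal F|})$ for a finite class $\mathcal F$, and $O(\log T)$ for binary logistic regression with bounded weights. They also observed that two constant hypotheses force linear risk when the noise level is unknown.

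That observation does not settle the matter for their logistic class. Noise shrinks probabilities linearly, whereas scaling the weights changes them nonlinearly, so varied features may separate the two effects. We ask how much this separation costs.

**Our contributions.** Let the kernel be known up to a tolerance $\tau\ge T^{-1/2}$. For logistic regression with bounded weights, fixed dimension and no intercept, we bound the minimax risk by powers $(\tau^2T)^\beta$, up to logarithmic factors. The last two rows assume that $\tau$ is at most a small constant.

| Unknown | Labels and class | Features | Exponent $\beta$ |
|---|---|---|---|
| noise level | $M$ odd | symmetric, or symmetric unimodal | $1/2$ |
| noise level | $M$ even | symmetric unimodal | $2/3$ |
| noise level | $M$ even | symmetric | $1$ |
| whole kernel | rank one, separated scores | symmetric unimodal | $1-\frac1{M+1}$ |
| whole kernel | full class | symmetric unimodal | between $1-\frac1{M+1}$ and $1-\frac1{2M-1}$ |

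Except in the third row, the lower bounds hold for *every* nonzero i.i.d. feature law, even one known to the predictor. Each uses two hypotheses with probabilities bounded away from zero, for which a known randomized response kernel would give constant risk.

For odd $M$ and symmetric features we prove more. Every finite class whose logits are odd functions has risk $O(\sqrt{T\log(T|\mathcal F|)})$, given only an upper bound on the noise level. The same statement is false for every even $M$.

**Related work.** Randomized response goes back to Warner (1965). Sima et al. (2024) extend the model of Wu et al. (2023) to unbounded label sets, again with a known mechanism. Binary regression with unknown misclassification is classical (Copas, 1988; Hausman et al., 1998; Lewbel, 2000), and the idea that a nonlinear link identifies the error rates comes from that literature. Zhang et al. (2026) prove a multiclass identifiability result using linear independence of exponentials. Other approaches estimate the kernel from nearly pure examples (Patrini et al., 2017) or by selective classification (de Juan et al., 2026). Our bounds are uniform over the class, including the weak signals at which identification degenerates. We are not aware of earlier work giving the exponents above or the dependence on parity.

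The techniques have relatives in mixture estimation. Gadat et al. (2020) study the confounding of a mixing weight with a weak signal. Moment matching yields slow rates in Heinrich and Kahn (2018), and our comparison of atomic measures by interpolation follows an idea of Wu and Yang (2020). The Bayesian averaging step of our algorithm is that of Wu et al. (2023).

## 2. Problem Formulation

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, let $\mathcal Y=[M]$ with $M\ge2$, and let $u$ be the uniform distribution on $\mathcal Y$. We write $\|\cdot\|$ for the maximum norm and, for $w\in\mathbb R^M$,
$$\sigma(w)[y]=\frac{e^{w_y}}{\sum_j e^{w_j}},\qquad \operatorname{osc}(w)=\max_y w_y-\min_y w_y .$$

**Example 2.1 (Logistic regression).** For $B\ge1$, the class $\mathcal L_B$ consists of the maps $\mathbf x\mapsto\sigma(W\mathbf x)$, where $W\in\mathbb R^{M\times d}$ has Frobenius norm at most $B$.

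**Example 2.2 (Ordinal labels).** Fix $0<\zeta\le1/M$. Call $a\in\mathbb R^M$ *separated* if $|a_y-a_{y'}|\ge\zeta\operatorname{osc}(a)$ for all $y\ne y'$. The class $\mathcal O_B\subset\mathcal L_B$ has $W=a\mathbf e^\top$, with $a$ separated and $\mathbf e$ a unit vector. This is a version of the stereotype model of Anderson (1984).

**Example 2.3 (Odd logits).** A class has *odd logits* if each member is $\sigma\circ f$ for some $f:\mathcal X\to\mathbb R^M$ with $f(-\mathbf x)=-f(\mathbf x)$. No bound on $f$ is required.

**Unknown kernels.** A kernel is a column-stochastic $M\times M$ matrix. Randomized response at level $\eta$ acts on distributions by
$$\mathcal K_\eta p=u+c_\eta(p-u),\qquad c_\eta=1-\frac{M\eta}{M-1}.$$
We fix $0<\eta<(M-1)/M$ and consider two families, for $0<\tau\le\eta$:

- $\mathfrak R_\tau=\{\mathcal K_{\eta'}:\eta-\tau\le\eta'\le\eta\}$. For $\tau=\eta$, only an upper bound on the level is known.
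- $\mathfrak N_\tau$ consists of all kernels whose entries are within $\tau$ of those of $\mathcal K_\eta$.

**Feature processes.** A process belongs to $\mathsf{SYM}$ if the conditional law of each $\mathbf x_t$ given $\mathbf x^{t-1}$ is invariant under $\mathbf x\mapsto-\mathbf x$. It belongs to $\mathsf{UNI}$ if this law has a density $\varphi$ with $\varphi(s\mathbf x)\ge\varphi(\mathbf x)$ whenever $0<|s|\le1$. Thus $\mathsf{UNI}\subset\mathsf{SYM}$, and $\mathsf{UNI}$ contains i.i.d. uniform features on the ball. We write $\mu^T$ for the single i.i.d. process with marginal $\mu$, and call $\mu$ *nonzero* if $\mu(\{0\})<1$.

**Online learning with an unknown kernel.** Nature chooses $p\in\mathcal F$, a kernel $\mathcal K\in\mathfrak K$ and a process $\boldsymbol\nu\in\mathcal P$, and draws $\mathbf x^T\sim\boldsymbol\nu$. Given $\mathbf x^T$, the noisy labels $\tilde y_t\sim\mathcal Kp(\mathbf x_t)$ are independent. The prediction $\hat p_t$ depends on $\mathbf x^t$ and $\tilde y^{t-1}$, and may be randomized. The minimax risk is
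$$r_T(\mathcal F,\mathcal P,\mathfrak K)=\inf_{\hat p}\ \sup_{p,\mathcal K,\boldsymbol\nu}\ \mathbb E\sum_{t=1}^T\mathsf{KL}(p(\mathbf x_t),\hat p_t).$$

**Conventions.** We assume $T\ge2$. Unless stated otherwise, implicit constants may depend on $M,\eta,d,B,\zeta$, and on $\mu$ when a law $\mu$ is specified. They never depend on $T$ or $\tau$. A tilde hides powers of $\log T$.

We use the standard inequalities $2\|p-q\|^2\le2\mathsf{TV}(p,q)^2\le\mathsf{KL}(p,q)\le\chi^2(p,q)$. We also use that, for $w,v$ in a bounded set,
$$\|\sigma(w)-\sigma(v)\|=\Theta(\operatorname{osc}(w-v)).\tag{1}$$
This holds because $\sigma$ is Lipschitz and shift invariant, and $w_y-w_{y'}=\log(\sigma(w)[y]/\sigma(w)[y'])$.

## 3. Main Results

### 3.1. Unknown noise level

**Theorem 3.1.** *For $T^{-1/2}\le\tau\le\eta$,*
$$r_T(\mathcal L_B,\mathcal P,\mathfrak R_\tau)=\begin{cases}\tilde\Theta\big((\tau^2T)^{1/2}\big)& M\text{ odd},\ \mathcal P\in\{\mathsf{SYM},\mathsf{UNI}\},\\[2pt] \tilde\Theta\big((\tau^2T)^{2/3}\big)& M\text{ even},\ \mathcal P=\mathsf{UNI},\\[2pt] \tilde\Theta(\tau^2T)& M\text{ even},\ \mathcal P=\mathsf{SYM}.\end{cases}$$
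*The lower bounds lose no logarithmic factor. The first two lower bounds also hold for $\mathcal P=\mu^T$, for every nonzero $\mu$.*

**Remark 3.2.** In all three cases, polylogarithmic risk is possible exactly when the level is known to within $\tilde O(T^{-1/2})$. For even $M$ and $\mathsf{UNI}$, risk $\tilde O(\sqrt T)$ is possible exactly when it is known to within $\tilde O(T^{-1/8})$.

The predictor of Wu et al. (2023) estimates the noisy distribution at $\mathbf x_t$ and applies the inverse kernel. We cannot apply that inverse. Instead, we evaluate the estimate at several multiples of $\mathbf x_t$ and fit a logit vector and a kernel to these values together. No labels are requested at the additional points.

> **Algorithm 1** Bayesian Predictor with Decoding along a Line
>
> **Input:** a finite class $\mathcal G$, a finite set $S\subset[-1,1]\setminus\{0\}$, a set $V\subset\mathbb R^M$, a kernel family $\mathfrak K$, and $\gamma\in[0,1]$.
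>
> For $t=1,\dots,T$:
>
> 1. Let $\bar p_t(\cdot)$ be the average of the functions $g\in\mathcal G$, with weights proportional to $\prod_{i<t}g(\mathbf x_i)[\tilde y_i]$.
> 2. Receive $\mathbf x_t$. Choose $(v_t,\mathcal K_t)\in V\times\mathfrak K$ that minimizes $\max_{s\in S}\|\mathcal K_t\sigma(sv_t)-\bar p_t(s\mathbf x_t)\|$ to within $1/T$.
> 3. Predict $\hat p_t=(1-\gamma)\sigma(v_t)+\gamma u$, and receive $\tilde y_t$.

We say that $(w,\mathcal K)$ and $(v,\mathcal K')$ are *$\varepsilon$-close on $S$* if
$$\|\mathcal K\sigma(sw)-\mathcal K'\sigma(sv)\|\le\varepsilon\quad\text{for all }s\in S.$$
The next lemma, proved in Appendix A, shows that the fitted pair is close to the true pair.

**Lemma 3.3.** *Let $\mathcal F$ be finite or a subset of $\mathcal L_B$. Suppose each member is $\sigma\circ f$, where $f$ takes values in $V$ and $f(s\mathbf x)=sf(\mathbf x)$ for $s\in S$. Let either $\mathcal P=\mathsf{SYM}$ and $S=\{\pm1\}$, or $\mathcal P=\mathsf{UNI}$. Put $L=\max_{s\in S}|s|^{-d}$.*

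*There is a class $\mathcal G$ such that, for every choice of Nature, $(f(\mathbf x_t),\mathcal K)$ and $(v_t,\mathcal K_t)$ are $\varepsilon_t$-close on $S$, where $\varepsilon_t>0$ and*
$$\sum_t\mathbb E\,\varepsilon_t^2\le H:=4L|S|(\log|\mathcal G|+1)+2 .$$
*Here $\log|\mathcal G|=O(\log(T|\mathcal F|))$ for a finite class and $\log|\mathcal G|=O(d\log(BT))$ for a subset of $\mathcal L_B$, with constants depending only on $M$.*

Parity enters when we pass from closeness of the noisy distributions to closeness of the noiseless ones.

**Lemma 3.4.** *Let $w,v\in\mathbb R^M$ and $\mathcal K,\mathcal K'\in\mathfrak R_\tau$. Suppose $(w,\mathcal K)$ and $(v,\mathcal K')$ are $\varepsilon$-close on a set $S$ containing $1$. Put $D=\|\sigma(w)-\sigma(v)\|$ and $m=\|\sigma(v)-u\|$. Then $D=O(\varepsilon+\tau m)$. Moreover,*
$$D=O\big(\varepsilon+\min\{\tau m,\ \varepsilon m^{1-\kappa}\}\big)=O\big(\varepsilon+\tau^{1-1/\kappa}\varepsilon^{1/\kappa}\big)\tag{2}$$
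*holds with $\kappa=2$ if $M$ is odd and $S=\{\pm1\}$, and with $\kappa=3$ if $S=\{\pm1,\pm\frac12\}$. The constants depend only on $M$ and $\eta$, and the minimum is read as $0$ if $m=0$.*

*Proof.* Products of vectors are taken entrywise, and $\Pi$ subtracts from a vector the mean of its entries. Put
$$a=M\sigma(v)-\mathbf 1,\qquad b=M\sigma(-v)-\mathbf 1,\qquad h=M\sigma(v/2)-\mathbf 1,$$
and define $a',b',h'$ from $w$ in the same way. All six vectors have sum zero and norm at most $M$.

Let $\lambda$ be the contraction factor of $\mathcal K'$ divided by that of $\mathcal K$. Then $c_\eta\le\lambda\le1/c_\eta$ and $|\lambda-1|=O(\tau)$. Closeness at $s=1$ gives $a'=\lambda a+O(\varepsilon)$, so
$$D\le|\lambda-1|\,m+O(\varepsilon).$$
This proves the first claim. For (2) it suffices to show that
$$|\lambda-1|\,\|a\|^\kappa=O(\varepsilon),\tag{3}$$
since the last expression in (2) bounds the minimum by a weighted geometric mean.

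The vector $\sigma(v)\sigma(-v)$ is constant, and hence $a+b+\Pi(ab)=0$. The same identity holds for $a',b'$. Substituting $a'=\lambda a+O(\varepsilon)$ and $b'=\lambda b+O(\varepsilon)$ into it gives
$$\lambda(a+b)+\lambda^2\Pi(ab)=O(\varepsilon).$$
Comparing the two identities shows that $(\lambda-1)\Pi(ab)$ and $(\lambda-1)(a+b)$ are both $O(\varepsilon)$. Since $a^2=a(a+b)-ab$, we obtain
$$(\lambda-1)\,\Pi(a^2)=O(\varepsilon).\tag{4}$$

Let $M$ be odd. If $\Pi(a^2)=0$, all entries of $a$ have the same absolute value. An odd number of such entries can sum to zero only if $a=0$. By homogeneity and compactness, $\|\Pi(a^2)\|=\Omega(\|a\|^2)$ on vectors of sum zero. Thus (4) gives (3) with $\kappa=2$.

Now let $M$ be arbitrary and $S=\{\pm1,\pm\frac12\}$. Let $q$ be the mean entry of $h^2$. Because $\sigma(v)$ is proportional to $\sigma(v/2)^2$,
$$(1+q)\,a=2h+\Pi(h^2).\tag{5}$$
The primed version of (5), with $h'=\lambda h+O(\varepsilon)$, gives
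$$(1+\lambda^2q)\lambda a=2\lambda h+\lambda^2\Pi(h^2)+O(\varepsilon).$$
Divide by $\lambda$ and subtract (5):
$$(\lambda^2-1)\,qa=(\lambda-1)\Pi(h^2)+O(\varepsilon).$$
The right side is $O(\varepsilon)$, by (4) applied to $v/2$ and $w/2$. Finally, (5) gives $\|a\|=O(\|h\|)$, so $q\ge\|h\|^2/M=\Omega(\|a\|^2)$. This proves (3) with $\kappa=3$. ∎

*Proof of Theorem 3.1 (Upper Bound).* Run Algorithm 1 with $V=[-B,B]^M$ and $\gamma=0$. In the first two cases, take $S$ and $\kappa$ from Lemma 3.4. The predictions are bounded away from zero, so the $\chi^2$ bound and (2) give
$$\mathsf{KL}(p(\mathbf x_t),\hat p_t)=O\big(\varepsilon_t^2+\tau^{2-2/\kappa}\varepsilon_t^{2/\kappa}\big).$$
Jensen's inequality yields $\sum_t\mathbb E\,\varepsilon_t^{2/\kappa}\le T^{1-1/\kappa}H^{1/\kappa}$. The risk is therefore
$$O\big(H+(\tau^2T)^{1-1/\kappa}H^{1/\kappa}\big),\tag{6}$$
where $H=O(\log T)$. In the third case, take $S=\{\pm1\}$ and use $D=O(\varepsilon+\tau)$ to obtain $O(H+\tau^2T)$. ∎

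The lower bounds use the following form of Le Cam's method, also proved in Appendix A.

**Lemma 3.5.** *Let $\mathfrak K$ contain $\mathcal K$ and $\mathcal K_\eta$.*

1. *If $\|\mathcal Kp_0(\mathbf x)-\mathcal K_\eta p_1(\mathbf x)\|^2\le\eta/(2M^2T)$ for $\mu$-almost every $\mathbf x$, then*
$$r_T(\{p_0,p_1\},\mu^T,\mathfrak K)\ge\tfrac T4\,\mathbb E_\mu\|p_0(\mathbf x)-p_1(\mathbf x)\|^2.$$

2. *Let $\tau^2T\ge1$ and let $\mu$ be nonzero. Suppose $a,b\in\mathbb R^M$ have norm $O(1)$, $\operatorname{osc}(a-b)=\Omega(\tau)$, and, for a fixed $\kappa\ge2$,*
$$\|\mathcal K\sigma(za)-\mathcal K_\eta\sigma(zb)\|=O(\tau|z|^\kappa)\quad\text{for }|z|\le1.\tag{7}$$
*Then for some $\rho>0$ and some unit vector $\mathbf e$, the hypotheses with weights $\rho a\mathbf e^\top$ and $\rho b\mathbf e^\top$ lie in $\mathcal L_1$ and force risk $\Omega((\tau^2T)^{1-1/\kappa})$ under $\mu^T$.*

*Proof of Theorem 3.1 (Lower Bound).* Take $\mathcal K=\mathcal K_{\eta-\tau}$ and $\lambda=c_\eta/c_{\eta-\tau}$, so that $1-\lambda=\Theta(\tau)$. Fix a nonconstant vector $b$, and put $a=\lambda b$ and $\phi(z)=\sigma(zb)-u$. Then $\operatorname{osc}(a-b)=\Omega(\tau)$ and
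$$\mathcal K\sigma(za)-\mathcal K_\eta\sigma(zb)=c_{\eta-\tau}\big(\phi(\lambda z)-\lambda\phi(z)\big).$$
Suppose $\phi(z)=z\phi'(0)+z^\kappa\psi(z)$ with $\psi$ smooth. The linear terms cancel, leaving
$$\phi(\lambda z)-\lambda\phi(z)=z^\kappa\big(\lambda^\kappa\psi(\lambda z)-\lambda\psi(z)\big)=O(\tau|z|^\kappa).$$
This is (7). Such an expansion always exists with $\kappa=2$.

For even $M$, let half the entries of $b$ be $1$ and the others $-1$. Then $\phi(z)=b\tanh(z)/M$, so the expansion holds with $\kappa=3$. Lemma 3.5(2) now gives the first two lower bounds for every nonzero $\mu$, and hence for $\mathsf{UNI}$ and $\mathsf{SYM}$.

For the third, keep this $b$ and let $\mu$ be uniform on the cube $\{\pm d^{-1/2}\}^d$. Put $z_1=(Md)^{-1/2}$ and define $z_0$ by $\tanh z_0=\lambda\tanh z_1$. Let $p_i(\mathbf x)=\sigma(z_i\sqrt d\,\mathbf x[1]\,b)$, where $\mathbf x[1]$ is the first coordinate. Both hypotheses lie in $\mathcal L_1$. On the cube, $\mathcal Kp_0=\mathcal K_\eta p_1$ exactly, while $\|p_0-p_1\|=\Omega(\tau)$. Lemma 3.5(1) gives risk $\Omega(\tau^2T)$. ∎

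Lemma 3.4 does not require bounded logits. This lets us treat probabilities near zero, which are responsible for the $\sqrt T$ rate when the kernel is known.

**Theorem 3.6.** *Let $M$ be odd. For every finite class $\mathcal F$ with odd logits, and every $d$ and $B$,*
$$r_T(\mathcal F,\mathsf{SYM},\mathfrak R_\eta)=O\big(\sqrt{T\log(T|\mathcal F|)}\big),\qquad r_T(\mathcal L_B,\mathsf{SYM},\mathfrak R_\eta)=O\big(\sqrt{dT\log(BT)}\big),$$
*with constants depending only on $M$ and $\eta$. For even $M$, both bounds fail, and*
$$r_T(\mathcal L_B,\mathsf{UNI},\mathfrak R_\eta)=O\big(T^{2/3}\log^{1/3}(BT)\big),$$
*with a constant depending only on $M,\eta,d$.*

*Proof.* The failure for even $M$ follows from the two hypotheses on the cube above. For the upper bounds, take $S$ and $\kappa$ from Lemma 3.4 and $H$ from Lemma 3.3. If $H>T$, predicting $u$ costs at most $T\log M$, which suffices. Otherwise run Algorithm 1 with $V=\mathbb R^M$ and $\gamma=\sqrt{H/T}$.

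Fix a round and omit its index. Since $\hat p[y]\ge\gamma/M$ and $\|\hat p-\sigma(v)\|\le\gamma$,
$$\mathsf{KL}(p,\hat p)\le\chi^2(p,\hat p)\le\sum_y\frac{2D^2}{\hat p[y]}+2M^2\gamma .$$
If $m\le1/(2M)$, then $\hat p[y]\ge1/(2M)$ and the sum is $O(D^2)$. If $m>1/(2M)$, then (2) gives $D=O(\varepsilon)$ and the sum is $O(\varepsilon^2/\gamma)$. In both cases the loss is $O(\gamma+\varepsilon^2/\gamma+\varepsilon^{2/\kappa})$. Summing over rounds gives
$$O\big(\sqrt{TH}+T^{1-1/\kappa}H^{1/\kappa}\big)=O\big(T^{1-1/\kappa}H^{1/\kappa}\big).$$
The claims follow from Lemma 3.3, where $L=1$ for odd $M$. ∎

### 3.2. Unknown kernel

A general perturbation of the kernel can imitate many more terms of the softmax expansion.

**Theorem 3.7.** *There is $\tau_0=\tau_0(M,\eta,B,\zeta)>0$ such that, for $T^{-1/2}\le\tau\le\tau_0$ and every nonzero $\mu$,*
$$r_T(\mathcal L_B,\mu^T,\mathfrak N_\tau)\ge r_T(\mathcal O_B,\mu^T,\mathfrak N_\tau)=\Omega\big((\tau^2T)^{1-\frac1{M+1}}\big).$$
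*In the same range of $\tau$,*
$$r_T(\mathcal O_B,\mathsf{UNI},\mathfrak N_\tau)=\tilde\Theta\big((\tau^2T)^{1-\frac1{M+1}}\big),\qquad r_T(\mathcal L_B,\mathsf{UNI},\mathfrak N_\tau)=\tilde O\big((\tau^2T)^{1-\frac1{2M-1}}\big).$$

The upper bounds rest on the following replacement for Lemma 3.4, proved in Appendix B.

**Lemma 3.8.** *Let $S=\{j/(2M):1\le j\le2M\}$, let $w,v\in[-B,B]^M$, and let $\mathcal K,\mathcal K'\in\mathfrak N_\tau$ with $\tau\le\tau_0$. If $(w,\mathcal K)$ and $(v,\mathcal K')$ are $\varepsilon$-close on $S$ with $\varepsilon>0$, then*
$$\operatorname{osc}(w-v)=O\big(\varepsilon+\tau^{1-1/\kappa}\varepsilon^{1/\kappa}\big)$$
*with $\kappa=2M-1$. If either $w$ or $v$ is separated, the same bound holds with $\kappa=M+1$.*

*Proof of Theorem 3.7 (Upper Bound).* Run Algorithm 1 with this $S$, with $V=[-B,B]^M$ and with $\gamma=0$. Lemma 3.8 and (1) give (6) exactly as before, with $\kappa=2M-1$. If the truth lies in $\mathcal O_B$, every vector $W\mathbf x_t$ is separated, so (6) holds with $\kappa=M+1$. ∎

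*Proof of Theorem 3.7 (Lower Bound).* Let $a=(1,\dots,M)$ and $P(s)=\prod_j(s-a_j)$. For small $|\theta|$, let $b_y=b_y(\theta)$ be the solution of
$$P(s)=\theta$$
near $a_y$. It is smooth in $\theta$, and the derivatives $b_y'(0)=1/P'(a_y)$ alternate in sign. Hence $\operatorname{osc}(a-b)=\Omega(|\theta|)$. Since $\zeta<1/(M-1)$, both $a$ and $b$ are separated for small $|\theta|$.

Let $\ell_1,\dots,\ell_M$ be the Lagrange basis polynomials for the nodes $a_j$, and define
$$A_{yj}=\ell_j(b_y).$$
Then $A=I+O(|\theta|)$. The polynomials $P$ and $P-\theta$ differ only in the constant term. By Newton's identities, their roots have equal power sums of every order below $M$. It follows that $\sum_y\ell_j(b_y)=\sum_y\ell_j(a_y)=1$, so every column of $A$ sums to one.

Interpolation reproduces $s^k$ for $k<M$. It also reproduces $s^M-P(s)$, which has degree below $M$. Therefore
$$\sum_jA_{yj}a_j^k=b_y^k\quad(0\le k<M),\qquad \sum_jA_{yj}a_j^M=b_y^M-\theta .$$
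The discrepancy at order $M$ is the same for every label. Thus, as $z\to0$,
$$\sum_jA_{yj}e^{za_j}=e^{zb_y}\Big(1-\frac{\theta z^M}{M!}\Big)+O(|z|^{M+1}).$$
Summing over $y$ shows that $\sum_je^{za_j}$ equals $\sum_ye^{zb_y}$ times the same factor, up to $O(|z|^{M+1})$. The factor cancels on normalization. Consequently,
$$F(\theta,z)=A\sigma(za)-\sigma(zb)$$
vanishes at $z=0$ together with its first $M$ derivatives in $z$. The function $F$ is smooth and $F(0,z)=0$, so $\partial_z^{M+1}F=O(|\theta|)$ for $|z|\le1$. Taylor's theorem gives $\|F(\theta,z)\|=O(|\theta||z|^{M+1})$.

Let $\theta$ be a small constant multiple of $\tau$, and put $\mathcal K=\mathcal K_\eta A$. Its columns sum to one, and its entries are within $\tau$ of those of $\mathcal K_\eta$. They are nonnegative if $\tau_0\le\eta/M$. Hence $\mathcal K\in\mathfrak N_\tau$, and (7) holds with $\kappa=M+1$. The two hypotheses supplied by Lemma 3.5(2) lie in $\mathcal O_B$, which completes the proof. ∎

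**Example 3.9.** Take the class $\mathcal O_B$, i.i.d. uniform features on the ball, and a small fixed $\tau$. With five labels, the risk is $O(\log T)$ for a known kernel, $\tilde\Theta(T^{1/2})$ for an unknown level, and $\tilde\Theta(T^{5/6})$ for an unknown kernel. For the middle lower bound, choose $b=(1,\dots,5)$ in the proof of Theorem 3.1.

## 4. Discussion and Extension

The proof of Lemma 3.5 bounds the loss in each round separately, so it also applies to batch estimators. In the other direction, the online-to-batch conversion of Wu et al. (2023) applies to Algorithm 1. For i.i.d. features and fixed $\tau$, the tight rates $T^{1/2}$, $T^{2/3}$ and $T^{1-1/(M+1)}$ therefore become sample complexities $\epsilon^{-2}$, $\epsilon^{-3}$ and $\epsilon^{-(M+1)}$ for expected KL error $\epsilon$, up to logarithms and in the respective settings.

The cost of an unknown level can be avoided by changing the mechanism. Suppose the kernel is $p\mapsto cp+(1-c)q$, with a known replacement distribution $q\ne u$ and an unknown $c\le1$ bounded away from zero. The matrix $A$ in Appendix B then acts on distributions by $Ap=\lambda p+(1-\lambda)q$. Equation (9) there does not use smallness of $\tau$, and it gives $|1-\lambda|\,\|q-u\|=O(\varepsilon)$. Hence $\|\sigma(w)-\sigma(v)\|=O(\varepsilon)$, and Algorithm 1 has risk $O(\log T)$ on $\mathcal L_B$ over $\mathsf{UNI}$.

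Two limitations remain. For the full logistic class with an unknown kernel, our exponents agree when $M=2$, but we have not determined the exponent for $M\ge3$. Also, our constants for $\mathsf{UNI}$ grow exponentially with $d$, so these results concern the dependence on $T$ and $\tau$ in fixed dimension.

## A. Proofs of Lemmas 3.3 and 3.5

*Proof of Lemma 3.3.* Let $\alpha=1/(4M^2T)$. Take an $\alpha$-net of $\{\mathcal Kp:p\in\mathcal F,\ \mathcal K\in\mathfrak K\}$ in the uniform norm over $\mathcal X$. Gridding the kernel, and the weights in the logistic case, gives a net of the stated size. Replace each element $g_0$ by $(1-\alpha)g_0+\alpha u$ to obtain $\mathcal G$.

Write $\tilde p=\mathcal Kp$ for the true noisy distribution. Some $g\in\mathcal G$ is uniformly within $2\alpha$ of $\tilde p$ and has entries at least $\alpha/M$. By the $\chi^2$ bound, $\mathsf{KL}(\tilde p(\mathbf x),g(\mathbf x))\le4M^2\alpha=1/T$ for every $\mathbf x$. The Bayesian predictions telescope, giving
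$$\prod_t\bar p_t(\mathbf x_t)[\tilde y_t]\ge\frac1{|\mathcal G|}\prod_tg(\mathbf x_t)[\tilde y_t].$$
Taking logarithms and expectations yields
$$\sum_t\mathbb E\,\mathsf{KL}(\tilde p(\mathbf x_t),\bar p_t(\mathbf x_t))\le\log|\mathcal G|+1 .$$

Condition on $(\mathbf x^{t-1},\tilde y^{t-1})$. The function $\bar p_t$ is then fixed, and $\mathbf x_t$ has its conditional law given $\mathbf x^{t-1}$. For $s\in S$, the law of $s\mathbf x_t$ is at most $L$ times the law of $\mathbf x_t$. This is immediate for $\mathsf{SYM}$ with $s=\pm1$. For $\mathsf{UNI}$, it follows from $|s|^{-d}\varphi(\mathbf x/s)\le L\varphi(\mathbf x)$.

Put $\delta_t=\max_{s\in S}\|\tilde p(s\mathbf x_t)-\bar p_t(s\mathbf x_t)\|$. Pinsker's inequality now gives
$$\sum_t\mathbb E\,\delta_t^2\le\tfrac12L|S|(\log|\mathcal G|+1).$$
The true pair $(f(\mathbf x_t),\mathcal K)$ has objective value $\delta_t$ in step 2. By the triangle inequality we may take $\varepsilon_t=2\delta_t+1/T$, and the claim follows from $\varepsilon_t^2\le8\delta_t^2+2/T^2$. The choice in step 2 can be made measurably by restricting it to a countable dense set. ∎

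*Proof of Lemma 3.5.* For part 1, the entries of $\mathcal K_\eta p_1$ are at least $\eta/M$. The $\chi^2$ bound shows that the two laws of one observation have KL-divergence at most $1/(2T)$. Hence the two laws of any history of at most $T$ observations, including the predictor's randomness, have total variation at most $1/2$.

For every distribution $q$, Pinsker's inequality and the triangle inequality give
$$\mathsf{KL}(p_0(\mathbf x),q)+\mathsf{KL}(p_1(\mathbf x),q)\ge\|p_0(\mathbf x)-p_1(\mathbf x)\|^2.$$
The current feature is independent of the history. Integrating over it and over the common part of the two history laws shows that the two expected losses in each round sum to at least $\frac12\mathbb E_\mu\|p_0-p_1\|^2$. Summing over rounds and taking the larger risk proves part 1.

For part 2, choose a unit vector $\mathbf e$ with $\mathbb E_\mu\langle\mathbf e,\mathbf x\rangle^2>0$. Let $\rho=c(\tau^2T)^{-1/(2\kappa)}$ for a small constant $c>0$. Then both hypotheses lie in $\mathcal L_1$. By (7), their noisy distributions differ by $O(\tau\rho^\kappa)=O(c^\kappa T^{-1/2})$, so part 1 applies. By (1), their noiseless distributions differ by $\Omega(\tau\rho|\langle\mathbf e,\mathbf x\rangle|)$. The risk is thus $\Omega(T\tau^2\rho^2)=\Omega((\tau^2T)^{1-1/\kappa})$. ∎

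## B. Proof of Lemma 3.8

The eigenvalues of $\mathcal K_\eta$ are $1$ and $c_\eta$. For small $\tau_0$, all kernels in $\mathfrak N_\tau$ therefore have uniformly bounded inverses. Put $A=(\mathcal K')^{-1}\mathcal K$ and $\Delta=\operatorname{osc}(w-v)$. The columns of $A$ sum to one, $A=I+O(\tau)$, and
$$A\sigma(sw)=\sigma(sv)+O(\varepsilon)\quad(s\in S).$$

**A comparison of atomic measures.** In this step we allow $w,v\in[-3B,3B]^M$, since we will shift them later. Let $\pi_y$ be the signed measure that puts mass $A_{yj}$ at $w_j-v_y$ for each $j$. Multiplying row $y$ of the last display by $e^{-sv_y}\sum_je^{sw_j}$ gives
$$\int e^{s\xi}\,d\pi_y(\xi)=\frac{\sum_je^{sw_j}}{\sum_je^{sv_j}}+O(\varepsilon)\quad(s\in S).$$
The main term does not depend on $y$. We claim that, for every smooth $\phi$ and all $y,y'$,
$$\Big|\int\phi\,d(\pi_y-\pi_{y'})\Big|=O(\varepsilon\|\phi\|_*),\qquad\|\phi\|_*=\max_{0\le k\le2M-1}\ \sup_{|\xi|\le6B}|\phi^{(k)}(\xi)|.\tag{8}$$

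To prove this, substitute $z=e^{\xi/(2M)}$ and interpolate $\phi(2M\log z)/z$ at the images of the at most $2M$ atoms of $\pi_y-\pi_{y'}$. The coefficients in Newton's formula are divided differences of order at most $2M-1$. They are $O(\|\phi\|_*)$ regardless of the spacing of the nodes. Expanding the interpolant and multiplying by $z$ shows that $\phi(\xi)=\sum_{s\in S}\alpha_se^{s\xi}$ on the atoms, with $\alpha_s=O(\|\phi\|_*)$. This proves (8).

With $\phi=1$, equation (8) says that the row sums of $A$ agree up to $O(\varepsilon)$. Their average is one, so
$$Au=u+O(\varepsilon).\tag{9}$$

**The general case.** Choose $y,y'$ with $(w_y-v_y)-(w_{y'}-v_{y'})=\Delta$. For $0<r\le1$, apply (8) to
$$\phi(\xi)=\tanh\big((\xi-w_{y'}+v_{y'})/r\big).$$
Each $\pi_j$ differs from the unit mass at $w_j-v_j$ by a measure of total variation $O(\tau)$. Hence
$$\tanh(\Delta/r)=O\big(\tau+\varepsilon r^{-(2M-1)}\big).$$
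If $\varepsilon\ge\tau$, take $r=1$. Since $\Delta\le4B$, this gives $\Delta=O(\varepsilon)$. Otherwise take $r=(\varepsilon/\tau)^{1/(2M-1)}$. The right side is then $O(\tau)$, and is at most $1/2$ for small $\tau_0$. Thus $\Delta=O(\tau r)$, which is the claim for $\kappa=2M-1$.

**The separated case.** The hypotheses are symmetric in the two pairs, so we may assume that $v$ is separated. Put $\rho=\operatorname{osc}(v)$. Closeness at $s=1$ and (9) give
$$\sigma(w)-\sigma(v)=(A^{-1}-I)(\sigma(v)-u)+O(\varepsilon).$$
By (1), $\Delta=O(\tau\rho+\varepsilon)$. If $\varepsilon\ge\tau\rho$, we are done. Otherwise $\rho>0$ and
$$\Delta=O(\tau\rho).\tag{10}$$

Adding a constant to $v$ or to $w$ changes neither the closeness assumption nor $\Delta$. Shift $v$ so that $v_1=0$. Define
$$g_k=\int\xi^k\,d\pi_1=\sum_jA_{1j}w_j^k.$$
Since $g_0=1+O(\tau)\ge1/2$, we can shift $w$ so that $g_1=0$. Then
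$$g_0w_1=-\sum_{j\ne1}A_{1j}(w_j-w_1)=O(\tau\rho).$$
Together with (10), this gives, for small $\tau_0$,
$$|v_y|\le\rho,\qquad|w_y-v_y|\le\zeta\rho/2\qquad\text{for all }y.\tag{11}$$
In particular the shifted vectors lie in $[-3B,3B]^M$, so (8) applies to them.

Let $Q(s)=\prod_j(s-w_j)$. For $i\in\{0,1\}$, define the polynomial
$$R_i(s)=\int\xi^iQ(s+\xi)\,d\pi_1(\xi)=\sum_{k=0}^Mg_{k+i}\frac{Q^{(k)}(s)}{k!}.$$
The function $\xi\mapsto\xi^iQ(v_y+\xi)$ vanishes on the atoms of $\pi_y$. So (8) gives $R_i(v_y)=O(\varepsilon)$ for every $y$.

Because $g_1=0$, the polynomial $R_1$ has degree at most $M-1$. The $M$ nodes $v_y$ lie in $[-\rho,\rho]$ and are at least $\zeta\rho$ apart. By Lagrange interpolation, the coefficient of $s^{M-k}$ in $R_1$ is $O(\varepsilon\rho^{k-M})$ for $1\le k\le M$. Since every $w_j$ is $O(\rho)$, the same coefficient equals
$$\binom Mk g_{k+1}+\sum_{1\le j<k}O(\rho^{k-j})\,g_{j+1}.$$
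Induction on $k$ gives $g_{k+1}=O(\varepsilon\rho^{k-M})$.

We also have $Q^{(k)}(v_y)=O(\rho^{M-k})$ and $\rho\le2B$. Therefore
$$g_0Q(v_y)=R_0(v_y)-\sum_{k=2}^Mg_k\frac{Q^{(k)}(v_y)}{k!}=O(\varepsilon/\rho).$$
On the other hand, separation and (11) imply
$$|Q(v_y)|\ge|v_y-w_y|\,(\zeta\rho/2)^{M-1}.$$
Hence $\Delta=O(\varepsilon\rho^{-M})$. Multiplying this by the $M$th power of (10) gives $\Delta^{M+1}=O(\tau^M\varepsilon)$, which is the claim for $\kappa=M+1$. ∎
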